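\documentclass[10pt]{article}
\usepackage{paralist,amsmath,amsthm}

\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}

\begin{document}

\title{\textbf{Scheduling Sensors by Shifting Tilings}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Suppose that a lattice of wireless sensors is tiled by translates of
finitely many finite prototiles, and that the interference neighborhood
of each sensor is the prototile of its own tile. Klappenecker, Lee, and
Welch proved that if one of the prototiles in use contains all the
others, then its size is the least number of time slots in a
collision-free periodic schedule. We give a simpler proof by taking the
point of view of a receiver. For one prototile, a single observation
shows that their schedule is both collision-free and optimal. For
several prototiles, a formula for the sender excludes collisions, and
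the original lower bound is read off from the same formula.
\end{abstract}

\section{Introduction}
Consider sensors that share a radio channel. We say that a sensor
\textit{reaches} the points in its interference range, which include its
own position. If two sensors reach a common point and send at the same
time, then their messages collide there.

A \textit{periodic schedule} with $m$ time slots assigns to each sensor
one residue class modulo $m$, its slot, and the sensor may send only at
the integer times in this class. We are free to name the slots by the
elements of any set of size $m$. The schedule is \textit{collision-free}
if no point is reached by two distinct sensors with the same slot. It is
\textit{optimal} if, in addition, no collision-free schedule has fewer
slots. Klappenecker, Lee, and Welch~\cite{klw} obtained optimal schedules
from lattice tilings in which one prototile contains all the others and
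each sensor has the prototile of its tile as its neighborhood. Our aim is
to prove their result as directly as possible.

\paragraph{Related Work.}
Theorems~\ref{th:one} and~\ref{th:several} below are Theorems~1 and~2
of~\cite{klw}, with the same hypotheses and conclusions. Each of the
original proofs sets up a schedule and then gives two separate arguments
by contradiction about pairs of sensors. The first turns a collision into
an overlap of two tiles. The second finds two sensors $a$ and $b$ in a
prototile that share a slot of a shorter schedule, and shows that they
collide at $a+b$.

The case of one prototile has close relatives in other fields.
Shapiro~\cite{shapiro} showed that a planar template with $m$ cells
admits conflict-free storage in $m$ parallel memories if and only if it
tiles the plane; see also Wijshoff and van Leeuwen~\cite{wvl}. Axenovich
et al.~\cite[Theorem~14]{axenovich} showed that a finite set $N$ tiles an
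abelian group if and only if the group has a coloring with $|N|$ colors
in which every translate of $N$ receives all colors. They color a point
by its position in its tile and verify this coloring by contradiction.
Their Corollary~15 then deduces that the translates of $-N$ receive all
colors as well. We know of no proof for several prototiles other than
the one in~\cite{klw}.

We borrow three ideas from~\cite{klw}: the schedule, the collision point
$a+b$, and the remark that for one prototile the ranges in each slot form
a shifted tiling. This remark appears there in the caption of Figure~3,
and is not used to prove optimality. We also use the standard bound from
broadcast scheduling that all sensors reaching one point need different
slots. Our proofs do not depend on any cited result.

\paragraph{Contributions.}
\begin{compactenum}[1)]
\item For one prototile, we replace both arguments about pairs of sensors
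by the single fact that every point is reached exactly once per slot. No
collision has to be constructed.
\item For several prototiles, one of which contains the others, we
compute the only possible sender from the position of the receiver and
the slot. This removes the comparison of two sensors of possibly
different types. The proof needs no enumeration of the prototile
elements, no normalization of the tiling, and no argument by
contradiction.
\item We show by examples that the schedule can be the only optimal one,
and that the lower bound for several prototiles cannot in general be
obtained from a single receiver.
\end{compactenum}
The original proofs are already short and elementary, so the gain is
modest. In particular, the lower bound for several prototiles is in
substance that of~\cite{klw}; the second example in
Section~\ref{sec:limits} explains why we keep it.

\section{Tilings and Schedules for One Prototile}
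Let $L$ be a Euclidean lattice, that is, the group of all integer linear
combinations of a basis of $\R^d$. There is one sensor at each point of
$L$, and we identify a sensor with its position. A \textit{prototile} is
a finite subset $N$ of $L$ with $0\in N$. A sensor $x$ has
\textit{neighborhood} $N$ if it reaches exactly the points of $x+N$.

A subset $T$ of $L$ is a \textit{tiling} with prototile $N$ if the
\textit{tiles} $t+N$, where $t\in T$, satisfy two conditions:
\begin{compactenum}[\bf T1.]
\item Every point of $L$ lies in a tile.
\item Tiles with different translation vectors $t$ are disjoint.
\end{compactenum}
Equivalently, every point of $L$ is uniquely of the form $t+a$ with
$t\in T$ and $a\in N$.

\begin{theorem}\label{th:one}
Suppose that $T$ is a tiling of $L$ with prototile $N$ and that every
sensor has neighborhood $N$. Then there is a collision-free periodic
schedule with $m=|N|$ time slots, and there is none with fewer.
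\end{theorem}
\begin{proof}
For $t\in T$ and $a\in N$, give the sensor $t+a$ the slot $a$. The ranges
of the sensors in slot $a$ are the tiles shifted by $a$, so
\begin{center}
\textit{every point is reached exactly once in each slot.}
\end{center}
``At most once'' says that the schedule is collision-free. ``At least
once'' gives $m$ distinct sensors that reach the same point, and these
need $m$ slots in every collision-free schedule.
\end{proof}

\section{Extension to Several Prototiles}
We now prove the general theorem, without using Theorem~\ref{th:one}.

Let $N_1,\dots,N_n$ be prototiles, and let $T_1,\dots,T_n$ be nonempty
subsets of $L$, no two of which intersect. For $t\in T_k$, we call
$t+N_k$ the tile with \textit{anchor} $t$. The sets $T_1,\dots,T_n$ form
a \textit{tiling} of $L$ if the following conditions hold:
\begin{compactenum}[\bf GT1.]
\item Every point of $L$ lies in a tile.
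\item Tiles with different anchors are disjoint.
\end{compactenum}
Thus each point $x$ lies in exactly one tile, and we write $\tau(x)$ for
the anchor of this tile. As in~\cite{klw}, the tiling is called
\textit{respectable} if $N_k\subseteq N_1$ for all $k$, and the sensors
are deployed by the following rule:
\begin{compactenum}[\bf D1.]
\item For $t\in T_k$, every sensor in the tile $t+N_k$ has neighborhood
$N_k$.
\end{compactenum}

\begin{theorem}\label{th:several}
Suppose that $T_1,\dots,T_n$ is a respectable tiling of $L$ with
prototiles $N_1,\dots,N_n$ and that the sensors satisfy \textbf{D1}. Then
there is a collision-free periodic schedule with $m=|N_1|$ time slots,
and there is none with fewer.
\end{theorem}
\begin{proof}
For $t\in T_k$ and $a\in N_k\subseteq N_1$, give the sensor $t+a$ the
slot $a$. By \textbf{D1}, this sensor reaches a point $z$ exactly when
$z-a\in t+N_k$, that is,
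\begin{equation}\label{eq:sender}
t+a \text{ reaches } z \quad\Longleftrightarrow\quad t=\tau(z-a).
\end{equation}
From left to right, \eqref{eq:sender} says that only the sensor
$\tau(z-a)+a$ can reach $z$ in slot $a$, so the schedule is
collision-free. From right to left, it shows that any two sensors $t+a$
and $t+b$ of a tile both reach $t+a+b$, so a tile with anchor $t\in T_1$
needs $m$ slots in every collision-free schedule.
\end{proof}

\section{Limits to Further Simplification}\label{sec:limits}
The last proof retains two choices made in~\cite{klw}, namely the
schedule and the point $t+a+b$. One may ask whether another schedule
would be easier to verify, or whether a single receiver would give the
lower bound, as it did in Theorem~\ref{th:one}. The following examples,
which are not needed for the proofs, address these questions.

First, there may be no other optimal schedule. Take $L=\Z$,
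$N=\{0,\dots,m-1\}$, and $T=m\Z$. Any $m$ consecutive sensors all reach
the last of them, so in an optimal schedule they use each slot once.
Comparing the sensors $x,\dots,x+m-1$ with $x+1,\dots,x+m$ shows that $x$
and $x+m$ share a slot. Up to the names of the slots, this is the
schedule used above.

Second, a single receiver may not suffice. For $m\ge 4$, take $L=\Z$ and
$$ N_1=\{2^i-1 \mid 0\le i<m\},\qquad N_2=\{0\},\qquad
T_1=\{0\},\qquad T_2=\Z\setminus N_1. $$
This tiling is respectable. Under \textbf{D1}, a sensor $a\in N_1$
reaches $a+N_1$, and every other sensor reaches only itself. The binary
expansion of $2^i+2^j$ determines $i$ and $j$ up to order, so a sum of
two elements of $N_1$ determines its summands up to order. Hence each
point is reached by at most two sensors in $N_1$, and by at most three
sensors in all, although $m$ slots are needed.

In this example the collision point is forced as well. Let $a$ and $b$ be
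distinct nonzero elements of $N_1$. By the uniqueness of summands, their
ranges meet only in $a+b$. Each of these two sensors is alone in its
slot. Merging the two slots therefore gives a schedule with $m-1$ slots
whose only collision is at the point $a+b$.

\section{Conclusions}
We have reproved the scheduling theorems of~\cite{klw} by asking which
sensor a given point can hear in a given slot. For a respectable tiling
with deployment \textbf{D1}, the answer is formula~\eqref{eq:sender}. It
also shows that a receiver that knows the tiling and its own position can
identify the sender of a message from the time alone. The proofs use only
addition and subtraction in $L$, so they are valid in every abelian
group, and the tiling need not be periodic in space.

For one prototile, the lower bound involves only the $m$ sensors in
$z-N$, one of which is the receiver $z$. The schedule therefore stays
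optimal on every subset $D$ of $L$ that contains a translate of $-N$,
even if only collisions at points of $D$ are counted. This complements
the sufficient condition in~\cite{klw} that $D$ contain a translate of
$N+N$.

\end{document}
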